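# Minimax Rates for Invariant Predictions from Multi-environment Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from several environments can reveal the causal parents of a response, because regression on the parents has the same coefficients and risk in every environment. Using this principle, Zhang, Mazumder and Taeb (2026) estimate an $s$-sparse causal coefficient vector in $\mathbb R^p$ with squared error of order $(s\log p+\log m)/n$, given $m$ environments with $n\gtrsim s\log p+\log m$ observations each. We show that, under their identification and regularity conditions, the minimax rate is

$$
\frac{s\log(2+p/s)}{mn}+\frac{s}{n\sqrt m}\sqrt{\log\Big(2+\min\Big\{\frac ps,\frac{n\sqrt m}{s}\Big\}\Big)}
$$

for all $n\ge3$ and $p\ge4s$ for which this quantity is below a small constant. The second term is the cost of checking invariance, and it stays bounded as $p$ grows. Our estimator allows unequal sample sizes, needs no bound on the causal coefficients, and adapts to the strength of the heterogeneity. We also recover the parent set under a signal condition whose leading term has no factor $s$. This condition is optimal when $p$ is polynomial in $mn$ and $s^2\lesssim mn$.

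## 1. Introduction

A regression fitted in one setting may rely on effects of the response as readily as on its causes. Observing the system in several environments helps to separate the two. If the response mechanism is never perturbed, the regression on the causal parents stays fixed, while regressions that use other variables may move. Peters et al. (2016) based invariant causal prediction on this observation.

Fan et al. (2024) obtained finite-sample guarantees under general interventions by adding a coefficient-invariance penalty to the pooled least-squares loss. Zhang et al. (2026) also require the risk to be invariant. Their least-squares coefficient-and-risk (LSCR) principle weakens the identification condition and leads to a convex mixed-integer program. Their Theorems 2 and 3 bound the estimation error and give conditions for exact recovery of the parents. More recently, Feng et al. (2026) analyzed a sparsity-constrained estimator for generalized linear models.

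These high-dimensional guarantees are governed by the sample size of a single environment. For fixed $n$, they do not give consistency, however many environments are available.

### 1.1. Gaps and our contributions

Two questions remain under LSCR identification:

- **(Q1)** What is the best possible estimation error, as a function of $n$, $m$, $s$ and $p$?
- **(Q2)** How strong must the causal effects be for exact recovery of the parents?

Theorems 1 and 3 answer (Q1) up to constants. Theorems 2 and 3 answer (Q2) in the range stated in the abstract. Table 1 compares the guarantees.

| Method | Observations per environment | Bound on squared error | Required $\beta_{\min}^2$ |
|---|---|---|---|
| Fan et al. (2024), Thm. 4.5 | at least $\log p$ | – | at least $\frac{\log p}{n}$ |
| Zhang et al. (2026), Thms. 2–3 | $s\log p+\log m$ | $\frac{s\log p+\log m}{n}$ | $\frac{s\log p+\log m}{n}$ |
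| Feng et al. (2026), Thms. 2–3 | at least $sL+\log m$ | at least $\frac{sL}{n}$ | at least $\frac{sL}{n}$ |
| This paper | 3 | $\frac{sL}{mn}+\frac{s\sqrt\ell}{n\sqrt m}$ | $\frac{\log p}{mn}+\frac{\sqrt{\log p}}{n\sqrt m}+\big(\frac{s}{mn}\big)^2$ |

*Table 1. Orders of magnitude for equal sample sizes and fixed heterogeneity. The logarithms $L$ and $\ell$ are defined in (1), and $\beta_{\min}$ is the smallest nonzero coefficient in absolute value. Our conditions on the total sample size are in Theorems 1 and 2.*

The upper bounds have three ingredients. First, we measure invariance by a clipped inner product of two independent moment estimates, so no regression is fitted within an environment. Second, we construct a family of candidate sets whose size is bounded independently of $p$ and which contains a good approximation to the causal model. This gives the logarithm $\ell$ in place of $L$. Third, for exact recovery, we compare each set with the parent set at a cost proportional to the size of their symmetric difference.

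### 1.2. Other related literature

**Limits of invariant learning.** Goddard et al. (2022) give lower bounds on the error probability of invariant causal prediction. Li and Zhang (2024) prove minimax results when the covariance of the invariant features is itself invariant. Zhou et al. (2026) obtain a local minimax rate for invariant subspaces. Gu et al. (2025) show that finding invariant sets is NP-hard in general.

**Quadratic functionals and sparse selection.** The term $sL/(mn)$ is the usual sparse regression rate (Raskutti et al., 2011). Removing diagonal terms to debias a quadratic statistic is classical; see Bickel and Ritov (1988). Thresholds of the form $\log p+\sqrt{m\log p}$ arise in group selection (Butucea et al., 2023). Our lower bound is a mirror image of that problem, because the parents are the coordinates that show no variation. It uses models in which the environment changes the effect of the response on the covariates, as in Zhou et al. (2026).

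**Greedy selection and counting.** Our candidate family combines the geometric convergence of forward selection (see Das and Kempe, 2011) with counting by positions in adaptive lists, in the spirit of Kleitman and Winston (1982).

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For $A\subseteq[p]$, the subvector $x_A$ is padded with zeros when needed, and $\Sigma_A$ is a principal submatrix. We let $[z]_a=\max\{-a,\min\{z,a\}\}$. Positive constants $c,C$ may change from line to line. They depend only on the constants in Assumption 2.

There are $m\ge2$ environments, with sample sizes $n^e\ge3$, total size $N=\sum_en^e$ and weights $\omega^e=n^e/N$. Throughout, $p\ge4$, $1\le s\le p$, and

$$
L=\log\Big(2+\frac ps\Big),\qquad \ell=\log\Big(2+\min\Big\{\frac ps,\frac{N}{s\sqrt m}\Big\}\Big),\qquad \phi=\frac{sL+s\sqrt{m\ell}}{N}. \tag{1}
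$$

## 2. Setup: causality and LSCR invariance

### 2.1. Linear structural causal model

We use the model of Zhang et al. (2026). Observations are independent, and identically distributed within each environment. In environment $e$,

$$
Y^e=\beta^{\star\top}X^e+\varepsilon^e,\qquad \operatorname{supp}(\beta^\star)=S^\star,\qquad |S^\star|\le s,\qquad \varepsilon^e\perp X^e_{S^\star}. \tag{2}
$$

The law of $\varepsilon^e$ does not depend on $e$, and has mean zero and variance $\sigma^2$. With $\mathbb E^e$ denoting expectation in environment $e$, put

$$
\Sigma^e=\mathbb E^e[XX^\top],\qquad \Sigma=\sum_e\omega^e\Sigma^e,\qquad b=\sum_e\omega^e\,\mathbb E^e[\varepsilon X],\qquad R^e(\beta)=\mathbb E^e(Y-\beta^\top X)^2 .
$$

### 2.2. Identification and regularity

Let $\beta^{e,S}$ minimize $R^e$ over vectors supported in $S$, and let $\nu^{e,S}$ be the minimum. With $h=\sum_{e<f}\omega^e\omega^f$, the LSCR score is

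$$
\mathsf I(S)=\frac1h\sum_{e<f}\omega^e\omega^f\Big\{\|\beta^{e,S}-\beta^{f,S}\|^2+(\nu^{e,S}-\nu^{f,S})^2\Big\}.
$$

The following are Assumptions 1 and 2 of Zhang et al. (2026).

**Assumption 1** (Identification). If $b_S\ne0$, then $\mathsf I(S)>0$.

**Assumption 2** (Regularity). For every $e$, we have $\kappa_LI_p\preceq\Sigma^e\preceq\kappa_UI_p$ with $\kappa_L>0$. Moreover, for all $v\in\mathbb R^p$ and $z\in\mathbb R$,

$$
\mathbb E^e\exp\{v^\top(\Sigma^e)^{-1/2}X\}\le\exp(\sigma_x^2\|v\|^2/2),\qquad \mathbb E^e\exp(z\varepsilon)\le\exp(\sigma_\varepsilon^2z^2/2).
$$

As in their Lemma 1, which follows Fan et al. (2024), the strength of identification is measured by

$$
\gamma^\star=\max_{S:\,b_S\neq0}\frac{\|b_S\|^2}{\kappa_L\,\mathsf I(S)},
$$

with $\gamma^\star=0$ if $b=0$. We set $\Gamma=1+\gamma^\star/h$. Since $2hN=\sum_e\omega^e(N-n^e)\ge(m-1)\min_en^e$,

$$
\frac{\Gamma}{N}\le\frac{1+4\gamma^\star}{m\min_en^e}. \tag{3}
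$$

## 3. Invariant learning via a split-sample score

### 3.1. An invariance score

Take three disjoint folds, indexed by $a=0,1,2$, of size $\lfloor n^e/3\rfloor$ in each environment. Let $\widehat{\mathbb E}^e_a$ denote the fold averages. Fold 0 is used for fitting. Put

$$
\widehat{\mathbb E}=\sum_e\omega^e\widehat{\mathbb E}^e_0,\qquad \widehat\Sigma=\widehat{\mathbb E}[XX^\top],\qquad \widehat R(\beta)=\widehat{\mathbb E}(Y-\beta^\top X)^2 .
$$

Let $\widetilde\beta^S$ minimize $\widehat R$ over vectors supported in $S$, and let $\widetilde\nu^S=\widehat R(\widetilde\beta^S)$. All ties are broken by a fixed rule. Call $S$ *admissible* if $|S|\le s$ and $\widetilde\nu^S\le\sigma_\varepsilon^2+1$.

Consider the moment vector

$$
M^e(\beta,\nu,S)=\mathbb E^e\Big[\big(X_S(Y-\beta^\top X),\ (Y-\beta^\top X)^2-\nu\big)\Big]\in\mathbb R^{|S|+1}.
$$

Its first block is the moment used by Fan et al. (2024), and its last entry records the risk. Write

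$$
M^e(S)=M^e(\widetilde\beta^S,\widetilde\nu^S,S),\qquad J(S)=\sum_e\omega^e\|M^e(S)\|^2 .
$$

For $a=1,2$, obtain $\widehat M^e_a(S)$ by replacing $\mathbb E^e$ with $\widehat{\mathbb E}^e_a$. Given $\vartheta\in(0,1]$ and a constant $B$, our score is

$$
\widehat J(S)=\sum_{e:\ n^e\ge s\vartheta}\omega^e\Big[\big\langle\widehat M^e_1(S),\widehat M^e_2(S)\big\rangle\Big]_{B/\vartheta^2}. \tag{4}
$$

Conditionally on fold 0, each inner product is unbiased for $\|M^e(S)\|^2$. Clipping controls its tails when $n^e$ is small.

### 3.2. Candidate sets

Let $K=\lceil N/(s\sqrt m)\rceil$, and let $A_0$ minimize $\widetilde\nu^S$ over $|S|\le s$. For a set $T$, let $A(T)$ list, in order, the indices of the $\min\{p,sK\}$ entries of largest magnitude in

$$
\widehat g(T)=\widehat{\mathbb E}\big[X(Y-X^\top\widetilde\beta^T)\big].
$$

The family $\mathcal C$ consists of all sets $T_K$ of size at most $s$ that end a chain

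$$
T_0\subseteq A_0,\qquad T_i\subseteq T_{i+1}\subseteq T_i\cup A(T_i)\quad(0\le i<K).
$$

It depends only on fold 0. If $p\le N/\sqrt m$, it contains every set of size at most $s$.

### 3.3. Two programs

For (Q1), we solve

$$
\min_{S\in\mathcal C\text{ admissible}}\ \widetilde\nu^S\qquad\text{subject to: }\ \widehat J(S)\le\tau, \tag{5}
$$

and report $\widetilde\beta^S$. For (Q2), we solve

$$
\min_{S\text{ admissible}}\ \widetilde\nu^S+\gamma\widehat J(S)+\lambda|S|. \tag{6}
$$

**Remark 1.** Program (6), and program (5) over all admissible sets, are mixed-integer linear programs of polynomial size with indicator constraints. We use a lifting in the style of Sherali and Adams (1990). Let $g\in\{0,1\}^p$ encode $S$ and put $V^{(0)}=1$. For $1\le k\le4$ and $\mathbf i\in[p]^{k-1}$, impose

$$
V^{(k)}_{j,\mathbf i}=0\ \text{ if }g_j=0,\qquad \sum_l\widehat\Sigma_{jl}V^{(k)}_{l,\mathbf i}=\widehat{\mathbb E}[X_jY]\,V^{(k-1)}_{\mathbf i}\ \text{ if }g_j=1 .
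$$

When $\widehat\Sigma_S$ is invertible, as it is on the events of our theorems, these equations force $V^{(k)}=(\widetilde\beta^S)^{\otimes k}$. The risk and each coordinate product in (4) have degree at most four in $\widetilde\beta^S$, so they are linear in the $V^{(k)}$. Selection of coordinates and clipping are indicator constraints.

## 4. Finite-sample guarantees

In both theorems, $B$ is a fixed, sufficiently large constant depending only on the constants in Assumption 2.

### 4.1. Estimation

**Theorem 1.** *Suppose (2) and Assumptions 1–2 hold. Let $u\ge1$ and assume*

$$
\phi_u:=\frac{sL+u+\sqrt{ms(s\ell+u)}}{N}\le c .
$$

*Take $\vartheta=\min\{1,\sqrt{(s\ell+u)/(ms)}\}$ and $\tau=C_1\phi_u$ for a sufficiently large constant $C_1$. With probability at least $1-\exp(-u)$, program (5) is feasible, and every feasible $S$ with optimality gap at most $\tau^{\rm early}$ satisfies*

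$$
\|\widetilde\beta^S-\beta^\star\|^2\le C\big(\min\{1,\Gamma\phi_u\}+\tau^{\rm early}\big).
$$

The proof is in Appendix A.2. The tuning does not involve $\gamma^\star$, and there is no condition on $\|\beta^\star\|$. Taking $u=\log p$ and using (3), the optimal solution has squared error at most

$$
C(1+\gamma^\star)\,\frac{s}{\min_en^e}\Big(\frac{\log p}{m}+\sqrt{\frac{\log p}{m}}\Big)
$$

with probability $1-1/p$. For arbitrary sample sizes, this improves Theorem 2 of Zhang et al. (2026) by a factor of order at least $\min\{m,\sqrt{m\log p}\}$.

**Remark 2.** Suppose Assumptions 1–2, and the maximum defining $\gamma^\star$, are restricted to sets of at most $2s$ covariates. Theorem 1 then holds with $L$ in place of $\ell$ and with $\mathcal C$ replaced by all sets of size at most $s$. We call these the *restricted assumptions*.

### 4.2. Recovery of the causal parents

Let $\beta_{\min}=\min_{j\in S^\star}|\beta_j^\star|$ and $\chi=(\log p+\sqrt{m\log p})/N$.

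**Theorem 2.** *Suppose (2) and Assumptions 1–2 hold. Take $\vartheta=\min\{1,\sqrt{\log p/m}\}$ and $\gamma\ge C\Gamma$. Assume that $\gamma s\chi\le c$, that $\min_en^e\ge s\vartheta$, and that*

$$
C\Big\{\gamma\chi+\Big(\frac{\gamma s}{N}\Big)^2\Big\}\le\lambda\le c\,\beta_{\min}^2 .
$$

*With probability at least $1-1/p$, the set $S^\star$ solves (6), and it is the only admissible set with optimality gap below $\lambda/2$.*

The proof is in Appendix A.3. For equal sample sizes, the condition $\min_en^e\ge s\vartheta$ follows from $\gamma s\chi\le c$. For fixed $\gamma^\star$, (3) shows that the sample size and signal conditions of Theorem 3 of Zhang et al. (2026) imply ours, up to constants.

## 5. Minimax lower bounds

In this section $n^e=n$ for all $e$, $p\ge4s$ and $\bar\gamma\ge1$. Let $\mathcal P(\bar\gamma)$ be the class of models satisfying (2) and Assumptions 1–2 with $\kappa_L=\sigma_x=\sigma_\varepsilon=1$, $\kappa_U=2$ and $\gamma^\star\le\bar\gamma$. Let $\mathcal P_{\rm res}(\bar\gamma)$ be the larger class given by the restricted assumptions. Define

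$$
\bar\ell=\log\Big(2+\min\Big\{\frac ps,\frac{N}{\bar\gamma s\sqrt m}\Big\}\Big),\qquad \psi_s=\min\Big\{1,\ \frac{sL+\bar\gamma s(\bar\ell+\sqrt{m\bar\ell})}{N}\Big\},
$$

and let $\psi_1$ be the same expression evaluated at $s=1$.

**Theorem 3.**

1. *For every estimator $\widehat\beta$, some Gaussian model in $\mathcal P(\bar\gamma)$ with $\|\beta^\star\|\le1$ has $\mathbb P(\|\widehat\beta-\beta^\star\|^2\ge c\psi_s)\ge1/8$.*
2. *For every estimator $\widehat S$, some Gaussian model in $\mathcal P(\bar\gamma)$ with $\beta_{\min}^2\ge c\psi_1$ has $\mathbb P(\widehat S\ne S^\star)\ge1/4$.*
3. *For $\mathcal P_{\rm res}(\bar\gamma)$, part 1 holds with $L$ in place of $\bar\ell$.*

The proof is in Appendix B. Let $r(\mathcal P)$ be the infimum of the squared errors that an estimator can guarantee with probability $0.9$ uniformly over $\mathcal P$. Theorem 1 with $u=3$, Remark 2, Theorem 3 and the inclusion $\mathcal P(1)\subseteq\mathcal P(\bar\gamma)$ give the following.

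**Corollary 4.**

1. *If $\phi\le c$, then $c\phi\le r(\mathcal P(\bar\gamma))\le C\bar\gamma\phi$. If also $\bar\ell\asymp L$, then $r(\mathcal P(\bar\gamma))\asymp\min\{1,\bar\gamma\phi\}$.*
2. *If $\phi':=s(L+\sqrt{mL})/N\le c$, then $r(\mathcal P_{\rm res}(\bar\gamma))\asymp\min\{1,\bar\gamma\phi'\}$.*

For fixed $\bar\gamma$, uniformly consistent estimation over $\mathcal P(\bar\gamma)$ is therefore possible exactly when $mn/(sL)\to\infty$ and $n\sqrt m/s\to\infty$. With three observations per environment, the requirement is $m\gg s^2+sL$. Under the restricted assumptions it becomes $m\gg s^2L$. Thus full and sparse eigenvalue bounds lead to different minimax rates.

Part 2 of Theorem 3 shows that the signal condition of Theorem 2, with $\gamma\asymp\bar\gamma$, is optimal whenever

$$
\log p\lesssim\log\Big(2+\frac{N}{\bar\gamma\sqrt m}\Big)\qquad\text{and}\qquad\bar\gamma s^2\lesssim N(\log p+\sqrt{m\log p}).
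$$

For fixed $\bar\gamma$, both conditions hold if $p$ is polynomial in $N$ and $s^2\lesssim N$.

## 6. Discussion

For fixed heterogeneity, the minimax error under LSCR identification is the pooled sparse regression error plus a term of order $s\sqrt\ell/(n\sqrt m)$. Our guarantees concern the new programs (5) and (6). Their tuning uses the regularity constants, and we make no claim about their running time.

Several questions remain. Our lower bounds assume equal sample sizes. When $\bar\gamma\to\infty$ and $\bar\ell\ll L$, the bounds on $\mathcal P(\bar\gamma)$ can differ by a factor of order at most $L/\bar\ell$. We have not determined the exact recovery threshold outside the range given in Section 5.

## Appendix A. Proofs of results in Section 4

### A.1. Preliminary results

We use Bernstein's inequality and standard net bounds (Vershynin, 2018, Sections 2.7–2.8 and 4.4). A product of two sub-Gaussian variables is sub-exponential. For independent centered $\xi_i$ with sub-exponential norms at most $C$,

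$$
\Big|\sum_iw_i\xi_i\Big|\le C\big(\|w\|\sqrt x+\|w\|_\infty x\big)
$$

with probability at least $1-2\exp(-x)$.

The weights in $\widehat{\mathbb E}$ sum to one and are at most $5/N$. Put $\widehat b=\widehat{\mathbb E}[\varepsilon X]$. For fixed $A$ and $x\ge1$ with $|A|+x\le N$, it follows that, with probability at least $1-\exp(-x)$,

$$
\|\widehat\Sigma_A-\Sigma_A\|+\|\widehat b_A-b_A\|+|\widehat{\mathbb E}\varepsilon^2-\sigma^2|\le C\sqrt{(|A|+x)/N}. \tag{7}
$$

Let $\mathcal T$ be the event that the left side is at most $\eta=C\sqrt{(sL+u)/N}$ for all $|A|\le2s$. For Theorem 2 we set $u=\log p$. There are at most $\exp(4sL)$ such sets, so $\mathbb P(\mathcal T)\ge1-\exp(-u)/2$. The hypotheses of either theorem make $\eta$ small. Hence, on $\mathcal T$, the eigenvalues of these $\widehat\Sigma_A$ lie in $[\kappa_L/2,2\kappa_U]$.

Let $\operatorname{supp}(\beta)\subseteq S$ with $|S|\le s$, and put $y=\beta-\beta^\star$. Since $b_{S^\star}=0$, on $\mathcal T$ we have

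$$
\widehat R(\beta)-\widehat R(\beta^\star)=y^\top\widehat\Sigma y-2\widehat b^\top y\ge\frac{\kappa_L}{4}\|y\|^2-C(\|b_S\|^2+\eta^2). \tag{8}
$$

Cauchy–Schwarz gives $\|b_S\|\le\sqrt{\kappa_U}\,\sigma_\varepsilon$. Therefore, on $\mathcal T$, every admissible $S$ satisfies

$$
\|\widetilde\beta^S-\beta^\star\|\le C,\qquad\|Y^e-X^{e\top}\widetilde\beta^S\|_{\psi_2}\le C,\qquad\|M^e(S)\|\le C, \tag{9}
$$

where fold 0 is held fixed in the second bound.

**Lemma 5.** *If $|S|\le s$, $\operatorname{supp}(\beta)\subseteq S$ and $\|\beta-\beta^\star\|\le C$, then for every $\nu$,*

$$
\|b_S\|^2\le C\,\Gamma\sum_e\omega^e\|M^e(\beta,\nu,S)\|^2 .
$$

*Proof.* Let $g^e$ be the first block of $M^e(\beta,\nu,S)$. Then $\|g^e\|\le C$, and

$$
(\beta^{e,S}-\beta)_S=(\Sigma^e_S)^{-1}g^e,\qquad\nu^{e,S}=R^e(\beta)-g^{e\top}(\Sigma_S^e)^{-1}g^e .
$$

Thus $\|\beta^{e,S}-\beta\|^2+(\nu^{e,S}-\nu)^2\le C\|M^e(\beta,\nu,S)\|^2$. The quantity $h\,\mathsf I(S)$ is the $\omega$-weighted variance of the vectors $(\beta^{e,S},\nu^{e,S})$. It is therefore at most their weighted mean squared distance from $(\beta,\nu)$. Finally, $\|b_S\|^2\le\kappa_L\gamma^\star\mathsf I(S)$. ∎

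**Lemma 6** (Candidate sets). *We have $\log|\mathcal C|\le Cs\ell$. On $\mathcal T$, there is a set $T\in\mathcal C$ with $T\subseteq S^\star$ and $\|\widetilde\beta^T-\beta^\star\|^2\le C(\eta^2+1/K)$.*

*Proof.* Label each element of $T_K$ by its position in $A_0$ if it lies in $T_0$. Otherwise, label it by the round in which it enters and its rank in that round's list. The labels determine $T_0,T_1,\dots,T_K$ inductively. They form a subset of size at most $s$ of a set of $s+sK^2$ possible labels. Since $T_K$ is also a subset of $[p]$,

$$
\log|\mathcal C|\le s+s\log\min\{p/s,\,1+K^2\}\le Cs\ell .
$$

For the second claim, take $T_0=A_0\cap S^\star$ and $T_{i+1}=T_i\cup(A(T_i)\cap S^\star)$. Let $\beta^\circ=\widetilde\beta^{S^\star}$, so that $\|\beta^\circ-\beta^\star\|\le C\eta$. The normal equations give

$$
d_i:=\widetilde\nu^{T_i}-\widetilde\nu^{S^\star}=(\widetilde\beta^{T_i}-\beta^\circ)^\top\widehat\Sigma(\widetilde\beta^{T_i}-\beta^\circ)\le\frac2{\kappa_L}\|\widehat g(T_i)_{S^\star}\|^2 .
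$$

The set $A_0$ is admissible because $\widetilde\nu^{A_0}\le\widehat{\mathbb E}\varepsilon^2$. By (9), $\widetilde\beta^{A_0}$ is within $C$ of $\beta^\star$, and so is its restriction to $T_0$. Hence $d_0\le C$. Since $d_i$ is nonincreasing, $y_i=\widetilde\beta^{T_i}-\beta^\star$ has norm at most $C$ for every $i$.

Write $\widehat g=\widehat g(T_i)=\widehat b-\widehat\Sigma y_i$. We claim that

$$
\|\widehat g_{S^\star\setminus A(T_i)}\|^2\le C(1/K+\eta^2).
$$

This is trivial if $sK\ge p$. Otherwise, divide $A(T_i)$ into $K$ groups of size $s$. The full vector $g=b-\Sigma y_i\in\mathbb R^p$ has norm at most $C$, so some group $A$ has $\|g_A\|^2\le C/K$. On $\mathcal T$, we have $\|\widehat g_A-g_A\|\le C\eta$, because $y_i$ is supported in $S^\star$. No entry of $\widehat g$ outside $A(T_i)$ exceeds an entry in $A$ in magnitude. As $|S^\star|\le|A|$, the claim follows.

Adding $\widehat g_{T_{i+1}}/(2\kappa_U)$ to $\widetilde\beta^{T_i}$ lowers $\widehat R$ by at least $\|\widehat g_{T_{i+1}}\|^2/(2\kappa_U)$. Consequently,

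$$
d_{i+1}\le\Big(1-\frac{\kappa_L}{4\kappa_U}\Big)d_i+C(1/K+\eta^2).
$$

Iterating gives $d_K\le C(1/K+\eta^2)$, and we take $T=T_K$. ∎

The next two lemmas concern folds 1 and 2. In an environment with $n=n^e$, and for $v\ge1$, write $\xi\in\mathsf T(v)$ if

$$
\mathbb P\Big(|\xi|>C\Big\{\sqrt{vx}+x+\frac{\sqrt{\min(v,s)}\,x^{3/2}}{n}+\frac{x^2}{n}\Big\}\Big)\le C\exp(-x)\qquad\text{for all }x\ge1. \tag{10}
$$

This implies $(\mathbb E\xi^4)^{1/2}\le Cv$. A sum of boundedly many variables $\xi_i\in\mathsf T(v_i)$, not necessarily independent, belongs to $\mathsf T(\sum_iv_i)$.

**Lemma 7** (One environment). *Let $F,G\in\mathbb R^d$ have norms at most $C$, where $d\le s+1$. Let $\widehat F-F$ and $\widehat G-G$ be centered averages of $\rho U$ and $\rho'U'$ over two different folds. Assume $\|\rho\|_{\psi_2}\le\alpha\le C$, and that the scalar $\rho'$ and the vectors $U,U'$ have sub-Gaussian norms at most $C$. Then*

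$$
n\big(\langle\widehat F,\widehat G\rangle-\langle F,G\rangle\big)\in\mathsf T\big(1+n\|F\|^2+\alpha^2(d+n\|G\|^2)\big).
$$

*Proof.* The fold size is comparable to $n$, so we may treat it as $n$. Put $Z=\sqrt n(\widehat F-F)$ and $Z'=\sqrt n(\widehat G-G)$. The variable equals

$$
\sqrt n\langle F,Z'\rangle+\sqrt n\langle G,Z\rangle+\langle Z,Z'\rangle .
$$

Each bound below holds with probability at least $1-C\exp(-x)$. Bernstein's inequality bounds the first two terms by $C(\|F\|+\alpha\|G\|)(\sqrt{nx}+x)$.

Next,

$$
\|Z'\|\le C\sqrt{(d+x)(1+x/n)}.
$$

If $d+x\le n$, this is Bernstein's inequality on a net. Otherwise, let $\boldsymbol\rho'$ and $\mathbf U'$ be the sample vector and matrix. Use $\|Z'\|\le n^{-1/2}\|\boldsymbol\rho'\|\|\mathbf U'\|+C\sqrt n$, together with $\|\boldsymbol\rho'\|^2\le C(n+x)$ and $\|\mathbf U'\|^2\le C(n+d+x)$.

Conditioning on $Z'$ and applying Bernstein's inequality once more gives

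$$
|\langle Z,Z'\rangle|\le C\alpha\sqrt{x(d+x)}\,(1+x/n).
$$

Since $\alpha^2d\le Cs$, these bounds imply (10). ∎

**Lemma 8** (Clipped sums). *Let $(W_e,W'_e)$ be independent pairs indexed by the environments with $n^e\ge s\vartheta$, with means $(a_e,a'_e)$. Assume*

$$
|a_e|+|a'_e|\le Cn^e,\qquad W_e-a_e,\ W'_e-a'_e\in\mathsf T(s+n^e),\qquad W_e-W'_e-(a_e-a'_e)\in\mathsf T(v_e).
$$

*Put $B_e=Bn^e/\vartheta^2$ and $\xi_e=[W_e]_{B_e}-[W'_e]_{B_e}-(a_e-a'_e)$. If $B$ is a sufficiently large constant and $0<\theta\le c\vartheta$, then, for $x>0$, with probability at least $1-2\exp(-x)$,*

$$
\Big|\sum_e\xi_e\Big|\le C\theta\sum_ev_e+\frac x\theta+Cm\vartheta .
$$

*Proof.* Fix $e$ and write $n=n^e$. Choose $B$ so that $|a_e|,|a'_e|\le B_e/2$. Then

$$
|\mathbb E[W_e]_{B_e}-a_e|\le\frac{2\operatorname{Var}(W_e)}{B_e}\le\frac{C(s+n)\vartheta^2}{n}\le C\vartheta .
$$

The same bound holds for $W'_e$, so $|\mathbb E\xi_e|\le C\vartheta$.

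At $x=n$ and $v=s+n$, the threshold in (10) is at most $Cn/\vartheta$. For large $B$, the event $E$ that either variable is clipped therefore has probability at most $C\exp(-n)$. Thus $n\mathbf 1_E\in\mathsf T(1)$. Clipping multiplies $W_e-W'_e$ by a number in $[0,1]$, which equals one outside $E$. Hence

$$
|\xi_e|\le|W_e-W'_e-(a_e-a'_e)|+Cn\mathbf 1_E,
$$

and $\xi_e\in\mathsf T(v_e)$.

We also have $|\xi_e|\le3B_e$. Bounding a minimum by a weighted geometric mean, and using $n\ge s\vartheta$, gives

$$
\min\Big\{\frac{x^2}n,B_e\Big\}\le\frac{\sqrt B\,x}{\vartheta},\qquad\min\Big\{\frac{\sqrt s\,x^{3/2}}n,B_e\Big\}\le x\Big(\frac{sB_e}{n^2}\Big)^{1/3}\le\frac{B^{1/3}x}{\vartheta}.
$$

Therefore $\mathbb P(|\xi_e|>C\{\sqrt{v_ex}+x/\vartheta\})\le C\exp(-x)$ for $x\ge1$. For $\theta\le c\vartheta$, this threshold times $2\theta$ is at most $C\theta^2v_e+x/2$. It follows that $\mathbb E\exp(2\theta|\xi_e|)\le C\exp(C\theta^2v_e)$.

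Now use $\exp(z)\le1+z+z^2\exp|z|$, Cauchy–Schwarz and the fourth moment bound:

$$
\mathbb E\exp(\pm\theta\xi_e)\le1+C\theta\vartheta+C\theta^2v_e\exp(C\theta^2v_e)\le\exp(C\theta\vartheta+2C\theta^2v_e).
$$

The last step uses $1+z\exp(z)\le\exp(2z)$ for $z\ge0$. Independence and Markov's inequality complete the proof. ∎

Below we condition on fold 0 and work on $\mathcal T$. For admissible $S$, put

$$
W_e(S)=n^e\langle\widehat M^e_1(S),\widehat M^e_2(S)\rangle .
$$

Apply Lemma 7 with $\rho=\rho'=Y-X^\top\widetilde\beta^S$ and $U=U'=(X_S,\rho)$. Together with (9), this gives

$$
\mathbb EW_e(S)=n^e\|M^e(S)\|^2\le Cn^e,\qquad W_e(S)-\mathbb EW_e(S)\in\mathsf T\big(s+n^e\|M^e(S)\|^2\big). \tag{11}
$$

The constants in (11) do not depend on $B$.

### A.2. Proof of Theorem 1

***Step I.*** *Accuracy of the score.* Let $t=s\ell+u$. For an admissible $S\in\mathcal C$, apply Lemma 8 with $W_e=W_e(S)$, $W'_e=0$, $v_e=s+n^e\|M^e(S)\|^2$ and $x=Ct$. Take $\theta$ to be a small constant multiple of $\vartheta$.

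By (9), the environments omitted from (4) contribute at most $Cms\vartheta$ to $NJ(S)$. Moreover,

$$
t/\vartheta+ms\vartheta\le2(t+\sqrt{mst})\le2N\phi_u .
$$

The size bound in Lemma 6 permits a union bound over $\mathcal C$. With conditional probability at least $1-\exp(-u)/2$,

$$
|\widehat J(S)-J(S)|\le\tfrac12J(S)+C\phi_u\qquad\text{for all admissible }S\in\mathcal C. \tag{12}
$$

***Step II.*** *A good feasible set.* Take $T$ from Lemma 6 and put $y=\widetilde\beta^T-\beta^\star$. This vector is supported in $S^\star$ and satisfies $\|y\|^2\le C\phi_u$. The identity in (8) gives $|\widetilde\nu^T-\widehat{\mathbb E}\varepsilon^2|\le C\phi_u$, so $T$ is admissible. Also,

$$
M^e(T)=\big(-(\Sigma^ey)_T,\ \sigma^2+y^\top\Sigma^ey-\widetilde\nu^T\big),
$$

and hence $J(T)\le C\phi_u$. By (12), $T$ is feasible when $C_1$ is large enough.

***Step III.*** *The error bound.* Let $S$ be feasible with gap at most $\tau^{\rm early}$. Comparison with $T$ gives

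$$
\widetilde\nu^S-\widehat R(\beta^\star)\le C\phi_u+\tau^{\rm early}.
$$

Feasibility and (12) give $J(S)\le C\phi_u$. Lemma 5 and the bound $\|b_S\|\le C$ then yield $\|b_S\|^2\le C\min\{1,\Gamma\phi_u\}$. Substitution in (8) proves the theorem.

For Remark 2, observe that only Lemma 6 uses the assumptions on more than $2s$ covariates at once. If $\mathcal C$ contains all sets of size at most $s$, then $\log|\mathcal C|\le2sL$ and we can take $T=S^\star$. ∎

### A.3. Proof of Theorem 2

On $\mathcal T$, the set $S^\star$ is admissible. Fix $S\ne S^\star$ with $|S|\le s$, and define

$$
S_0=S\cap S^\star,\qquad S_+=S\setminus S^\star,\qquad S_-=S^\star\setminus S,\qquad k=|S_+|+|S_-|,
$$

$$
\delta=\widetilde\beta^{S^\star}-\beta^\star,\qquad\Delta=\widetilde\beta^S-\widetilde\beta^{S^\star},
$$

$$
t=C_0k\log p,\qquad\eta_S^2=\frac{s+t}N,\qquad\epsilon=\frac tN+\eta_S^4 .
$$

Since $k\le2s$, we have $\eta_S^2\le Cs\chi$.

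We compare $S$ with $S^\star$ on the event that $\mathcal T$ holds and $S$ is admissible, discarding a further event of probability at most $C\exp(-t)$. At most $p^k$ sets have a given value of $k$. For large $C_0$, all discarded events together have probability at most $1/(2p)$.

***Step I.*** *Bounds on fold 0.* Define the deterministic linear map and subspace

$$
\mathcal Ly=\big(\sqrt{\omega^e}\,(\Sigma^ey)_{S_0}\big)_e,\qquad H=\{y:\ \operatorname{supp}(y)\subseteq S\cup S^\star,\ (\Sigma y)_{S_0}=0\}.
$$

Then $\|\mathcal L\|\le C$ and $\dim H=k$. Let $\Pi$ be the orthogonal projection onto $\mathcal LH$.

Apply (7) to $S\cup S^\star$ and to $S_+$. As $\delta_{S^\star}=\widehat\Sigma_{S^\star}^{-1}\widehat b_{S^\star}$, we obtain

$$
\|\widehat\Sigma_{S\cup S^\star}-\Sigma_{S\cup S^\star}\|+\|\delta\|\le C\eta_S,\qquad\|\widehat b_{S_+}-b_{S_+}\|^2+|\widehat{\mathbb E}\varepsilon^2-\sigma^2|^2\le\frac{Ct}N. \tag{13}
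$$

We also have

$$
\|\delta_{S_-}\|^2+\sum_e\omega^e\|(\Sigma^e\delta)_{S_+\cup S_-}\|^2+\|\Pi\mathcal L\delta\|^2\le\frac{Ct}N. \tag{14}
$$

To prove (14), condition only on the values of $X_{S^\star}$ in fold 0, and suppose $\widehat\Sigma_{S^\star}\succeq(\kappa_L/2)I$. By the independence in (2),

$$
\mathbb E\exp(w^\top\delta)\le\exp(\varsigma^2\|w\|^2/2)\quad\text{for all }w,\qquad\varsigma^2=\frac{10\sigma_\varepsilon^2}{\kappa_LN}.
$$

For such a vector and a fixed matrix $A$, the inequality of Hsu et al. (2012) gives $\|A\delta\|^2\le\varsigma^2(2\|A\|_F^2+3\|A\|^2t)$ with probability at least $1-\exp(-t)$. Each term of (14) has this form with $\|A\|\le C$ and $\|A\|_F^2\le Ck$.

***Step II.*** *The conditional mean of the score.* Write

$$
M^e(S)=\big(-(\Sigma^e(\Delta+\delta))_{S_0},\ M^e_+\big),\qquad M^e(S^\star)=\big(-(\Sigma^e\delta)_{S_0},\ M^e_-\big),
$$

where $M^e_\pm$ collects the coordinates in $S_\pm$ and the risk coordinate. Put

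$$
D=\|\mathcal L\Delta\|^2+\sum_e\omega^e\|M^e_+\|^2 .
$$

The risk coordinate of $M^e_-$ is $\sigma^2-\widehat{\mathbb E}\varepsilon^2+\delta^\top(\Sigma^e+\widehat\Sigma)\delta$. By (13) and (14), $\sum_e\omega^e\|M^e_-\|^2\le C\epsilon$. Hence

$$
J(S)-J(S^\star)\ge D+2\langle\mathcal L\Delta,\mathcal L\delta\rangle-C\epsilon .
$$

Both fits satisfy the normal equations on $S_0$, so $(\widehat\Sigma\Delta)_{S_0}=0$. Therefore $\|(\Sigma\Delta)_{S_0}\|\le C\eta_S\|\Delta\|$. The vector $\Delta-\Sigma_{S_0}^{-1}(\Sigma\Delta)_{S_0}$ lies in $H$, and so $\|(I-\Pi)\mathcal L\Delta\|\le C\eta_S\|\Delta\|$. It follows that

$$
|\langle\mathcal L\Delta,\mathcal L\delta\rangle|\le\|\mathcal L\Delta\|\,\|\Pi\mathcal L\delta\|+C\eta_S^2\|\Delta\| .
$$

Young's inequality and (14) now give

$$
J(S)-J(S^\star)\ge\tfrac34D-C\epsilon-C\eta_S^2\|\Delta\|. \tag{15}
$$

***Step III.*** *The prediction term.* We apply Lemma 5 at $\beta=\widetilde\beta^S-\delta_{S_0}$ and $\nu=\widetilde\nu^S$. Here $y=\beta-\beta^\star=\Delta+\delta_{S_-}$. The vector $M^e(\beta,\nu,S)$ has three blocks:

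- Its $S_0$ block is $-(\Sigma^ey)_{S_0}$.
- Its $S_+$ block differs from that of $M^e(S)$ by $(\Sigma^e(\delta-\delta_{S_-}))_{S_+}$.
- Its risk coordinate differs from that of $M^e(S)$ by $-2\delta_{S_0}^\top\Sigma^ey-\delta_{S_0}^\top\Sigma^e\delta_{S_0}$. This has magnitude at most $C\|(\Sigma^ey)_{S_0}\|+C\eta_S^2$.

By (14), $\sum_e\omega^e\|M^e(\beta,\nu,S)\|^2\le C(D+\epsilon)$. Thus $\|b_S\|^2\le C\Gamma(D+\epsilon)$.

The vector $\widehat b-\widehat\Sigma\delta$ vanishes on $S^\star$. By (13), (14) and Jensen's inequality, its restriction to $S_+$ has norm at most $\|b_S\|+C\sqrt\epsilon$. Consequently,

$$
\widetilde\nu^S-\widetilde\nu^{S^\star}=\Delta^\top\widehat\Sigma\Delta-2\Delta^\top(\widehat b-\widehat\Sigma\delta)\ge\frac{\kappa_L}4\|\Delta\|^2-C\Gamma(D+\epsilon). \tag{16}
$$

***Step IV.*** *Fluctuations of the score difference.* Condition on fold 0. In environment $e$, let $\widehat G_a$ be the $S_0$ block of $\widehat M^e_a(S^\star)$, and put $\widehat F_a=-\widehat{\mathbb E}^e_a[(X^\top\Delta)X_{S_0}]$. The $S_0$ blocks contribute

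$$
n^e\big\{\langle\widehat F_1,\widehat G_2+\widehat F_2\rangle+\langle\widehat G_1,\widehat F_2\rangle\big\}
$$

to $W_e(S)-W_e(S^\star)$. Lemma 7 applies to each inner product, with $F=-(\Sigma^e\Delta)_{S_0}$, $\alpha=C\|\Delta\|$ and $\|G\|\le\|F\|+C\eta_S$. It also applies to the two remaining blocks, which have dimension at most $k+1$ and means $M^e_\pm$. The centered difference therefore lies in $\mathsf T(v_e)$, where

$$
v_e=k+s\|\Delta\|^2+n^e\Big\{\|(\Sigma^e\Delta)_{S_0}\|^2+\|M^e_+\|^2+\|M^e_-\|^2+\eta_S^2\|\Delta\|^2\Big\}.
$$

Summing over environments,

$$
\sum_ev_e\le mk+ms\|\Delta\|^2+N(D+C\epsilon+\eta_S^2\|\Delta\|^2).
$$

By hypothesis, no environment is omitted from (4). Apply Lemma 8 with $x=t$ and with $\theta$ a small constant multiple of $\vartheta$. Since $m\vartheta\le N\chi$ and $(\log p)/\vartheta\le N\chi$,

$$
\big|\widehat J(S)-\widehat J(S^\star)-J(S)+J(S^\star)\big|\le\tfrac14D+C(k\chi+\epsilon+s\chi\|\Delta\|^2). \tag{17}
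$$

***Step V.*** *Combining the bounds.* Let $\mu=\gamma\chi+(\gamma s/N)^2$, and combine (15)–(17). The coefficient of $D$ is $\gamma/2-C\Gamma\ge0$. Using $\gamma s\chi\le c$ and Young's inequality on $\gamma\eta_S^2\|\Delta\|$, we obtain

$$
\widetilde\nu^S+\gamma\widehat J(S)-\widetilde\nu^{S^\star}-\gamma\widehat J(S^\star)\ge\frac{\kappa_L}8\|\Delta\|^2-C(\gamma k\chi+\gamma^2\eta_S^4)\ge\frac{\kappa_L}8\|\Delta\|^2-Ck\mu .
$$

The last step uses $\gamma^2\eta_S^4\le2(\gamma s/N)^2+2(\gamma t/N)^2$ and $\gamma t/N\le C$.

Finally, $\Delta_{S_-}=-(\beta^\star+\delta)_{S_-}$, so (14) gives $\|\Delta\|^2\ge|S_-|\beta_{\min}^2/2-Ct/N$. The objective of (6) at $S$ thus exceeds its value at $S^\star$ by at least

$$
\lambda|S_+|+\Big(\frac{\kappa_L}{16}\beta_{\min}^2-\lambda\Big)|S_-|-Ck\mu\ \ge\ \frac{k\lambda}2\ \ge\ \frac\lambda2 .
$$

Together with $\mathbb P(\mathcal T)\ge1-1/(2p)$, this proves the theorem. ∎

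## Appendix B. Proof of Theorem 3

***Step I.*** *A family of models.* Take $s$ disjoint blocks of $q\ge4$ covariates, where $sq\le p$. Choose one index uniformly and independently from each block to form $S^\star$. Let

$$
Y^e\sim\mathcal N(0,1),\qquad X^e=\theta^eY^e+Z^e,\qquad Z^e\sim\mathcal N(0,I_p)\text{ independent of }Y^e .
$$

Fix $a>0$ with $9sqa^2\le1$, and put $\zeta=2a/\sqrt{\bar\gamma}$. Set $\theta^e_j=a$ for $j\in S^\star$, and $\theta^e_j=0$ outside the blocks. For the remaining indices, set $\theta^e_j=a+\zeta z^e_j$.

To define $z_j^e$, group the environments in pairs. For each $j$ and each pair $(e,f)$, independently draw a uniform sign $z^e_j=-z^f_j$. If one environment is unpaired, set $z^e_j=0$ there.

We have $\|\theta^e\|\le1$, so $\Sigma^e=I_p+\theta^e\theta^{e\top}$ has eigenvalues in $[1,2]$. The Gaussian law of $(X^e_{S^\star},Y^e)$ does not depend on $e$. Hence (2) and Assumption 2 hold, with

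$$
\beta_j^\star=\frac a{1+sa^2}\ge\frac a2\quad(j\in S^\star),\qquad\|\beta^\star\|\le1,\qquad\sigma^2=\frac1{1+sa^2}.
$$

The same law is produced by a linear structural causal model that generates $X_{S^\star}$, then $Y$, and then the other covariates.

***Step II.*** *Identification.* For every $S$,

$$
\nu^{e,S}=\frac1{1+\|\theta^e_S\|^2}\in[\tfrac12,1],\qquad\beta^{e,S}=\nu^{e,S}\theta^e_S .
$$

Thus $\nu^{e,S}(\theta^e_S-\theta^f_S)=\beta^{e,S}-\beta^{f,S}-(\nu^{e,S}-\nu^{f,S})\theta^f_S$, which gives

$$
\|\theta^e_S-\theta^f_S\|^2\le8\big\{\|\beta^{e,S}-\beta^{f,S}\|^2+(\nu^{e,S}-\nu^{f,S})^2\big\}.
$$

Suppose $S$ contains $k$ noncausal indices from the blocks, and let $\bar\theta$ be the average of the $\theta^e$. Then

$$
\mathsf I(S)\ge\frac18\cdot\frac2{m-1}\sum_e\|\theta^e_S-\bar\theta_S\|^2=\frac{2\lfloor m/2\rfloor}{4(m-1)}\,k\zeta^2\ge\frac{k\zeta^2}4 .
$$

Also, $b_j=a\sigma^2$ at the noncausal indices in the blocks, and $b_j=0$ elsewhere. So $\|b_S\|^2\le ka^2$ and $\gamma^\star\le4a^2/\zeta^2=\bar\gamma$. Every model in the family belongs to $\mathcal P(\bar\gamma)$.

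***Step III.*** *Information in one block.* Condition on all responses and integrate out the signs. Given $S^\star$, the covariate columns are independent.

Fix a column in a block and a pair $(e,f)$, and subtract $aY$ from that column. For a parent, the result has law $\mathcal N(0,I_{2n})$. For any other index, its law is the equal mixture of $\mathcal N(\pm w,I_{2n})$, where $w=\zeta(\mathbf Y^e,-\mathbf Y^f)$. With $G\sim\mathcal N(0,1)$, the Kullback–Leibler divergence of the first law from the second is

$$
\frac{\|w\|^2}2-\mathbb E\log\cosh(\|w\|G)\le\min\Big\{\frac{\|w\|^2}2,\frac{\|w\|^4}4\Big\},
$$

because $\log\cosh z\ge\max\{0,z^2/2-z^4/12\}$. Averaging over the responses gives $\mathbb E\|w\|^2=2n\zeta^2$ and $\mathbb E\|w\|^4\le8n^2\zeta^4$.

Given the responses, different blocks are independent. Within one block, use as a reference the law under which all $q$ columns follow the mixture. Each choice of parent differs from the reference in one column. Summing over at most $m/2$ pairs, the mutual information between this choice and the data is at most

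$$
\min\{N\zeta^2,\ (N\zeta^2)^2/m\}.
$$

This is at most $\frac14\log q$ when

$$
a^2=\min\Big\{\frac1{9sq},\ \frac{\bar\gamma\max(\log q,\sqrt{m\log q})}{16N}\Big\}. \tag{18}
$$

By Fano's inequality, every rule misidentifies the parent in a given block with probability at least $1-\frac14-\frac{\log2}{\log q}\ge\frac14$.

Given $\widehat\beta$, select its largest coordinate in each block. Each mistake contributes at least $a^2/8$ to the squared error. The fraction of mistaken blocks has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Hence, for some model in the family,

$$
\mathbb P\big(\|\widehat\beta-\beta^\star\|^2\ge sa^2/64\big)\ge1/8. \tag{19}
$$

***Step IV.*** *Choice of parameters.* Let $\varrho=N/(\bar\gamma s\sqrt m)$ and $q=\max\{4,\lfloor\min(p/s,\sqrt\varrho)\rfloor\}$. Then $sq\le p$ and $\log q\asymp\bar\ell$. If $q>4$,

$$
\frac{\bar\gamma s(\bar\ell+\sqrt{m\bar\ell})}N\le\frac{C\log(2+\varrho)}\varrho\le\frac C{\sqrt\varrho}\le\frac Cq .
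$$

In this case, and also when $q=4$, (18) gives

$$
sa^2\ge c\min\Big\{1,\frac{\bar\gamma s(\bar\ell+\sqrt{m\bar\ell})}N\Big\}.
$$

For the term $sL/N$, use a second family with

$$
q=\lfloor p/s\rfloor,\qquad\theta^e_j=a\,\mathbf 1\{j\in S^\star\},\qquad a^2=\min\Big\{\frac1s,\frac{\log q}{2N}\Big\}.
$$

Here $\|\theta^e\|\le1$ and $b=0$, so these models also lie in $\mathcal P(\bar\gamma)$. Taking pure noise columns as the reference, the information in a block is at most $Na^2/2\le\frac14\log q$. Thus (19) holds with $sa^2\ge c\min\{1,sL/N\}$. Choosing the family with the larger $a$ proves part 1.

Part 2 follows from the same two families with a single block, using the Fano bound in Step III and $\beta_{\min}\ge a/2$.

For part 3, Steps I and II need only $\|\theta^e_A\|\le1$ for $|A|\le2s$. We may therefore take $q=\lfloor p/s\rfloor$ in the first family and replace $1/(9sq)$ in (18) by $1/(18s)$. Then $sa^2\ge c\min\{1,\bar\gamma s(L+\sqrt{mL})/N\}$, and (19) completes the proof. ∎
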